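\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Lg}{\mathcal{L}}
\newcommand{\lits}{\mathit{1CNF}}
\newcommand{\krom}{\mathit{2CNF}}
\newcommand{\horn}{\mathit{Horn}}
\newcommand{\Llits}{\Lg_{\lits}}
\newcommand{\Lkrom}{\Lg_{\krom}}
\newcommand{\Lhorn}{\Lg_{\horn}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\GMax}{\mathit{GMax}}
\newcommand{\GMin}{\mathit{GMin}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\sd}{\mathbin{\triangle}}
\title{The Cost of Distributing Knowledge:\\ Trading New Atoms for Simple Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowledge distribution asks for a profile of simple knowledge bases whose
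merging returns a prescribed base. Haret, Mailly and Woltran proved that,
under Hamming distance, one $\krom$ base and a $\krom$ constraint always
suffice, provided that a new atom is added for every model. They asked
whether new atoms can be avoided and how many bases are needed. We determine
the worst-case trade-off between these two resources for the aggregation
functions $\Sigma$, $\GMax$ and $\GMin$. For knowledge over $n$ atoms, with
$a\ge 0$ new atoms available, $\Theta(\lceil 2^n/(n+a)^2\rceil)$ bases in
$\krom$ are necessary and sufficient. In particular, no new atom is needed
if $\Theta(2^n/n^2)$ bases are allowed. For a single base, the worst-case
number of new atoms is $(1+o(1))\,2^{(n+1)/2}$. We also show that, without
new atoms, every knowledge base can be distributed into $3n-1$ Horn bases
for all three aggregation functions, and into conjunctions of literals for
$\GMax$ and $\GMin$.
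\end{abstract}

\section{Introduction}

A merging operator combines a profile of knowledge bases into one base that
satisfies an integrity constraint \cite{KP02}. When all inputs come from a
fragment of propositional logic, the output may still lie outside it. Haret,
Mailly and Woltran \cite{HMW16} turned this fact into a way of storing
knowledge. They call a base $K$ \emph{distributable} in a fragment if it is
the result of merging a profile from the fragment under a constraint from the
fragment, and \emph{simplifiable} if a profile with one base is enough.

Their strongest result for Hamming distance says that every knowledge base is
$\krom$-simplifiable \cite[Theorem~10]{HMW16}. The proof introduces one new
atom per model of $K$, hence almost $2^n$ of them when $K$ has $n$ atoms and
many models. They leave open whether the alphabet has to be enlarged, and they
ask how many bases a distribution requires. These questions are linked, since
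both new atoms and additional bases provide room for information. In this
paper we determine, in the worst case, how one can be exchanged for the other.

\paragraph{Related Work.}
Merging operators whose output is required to stay in a fragment are studied
in \cite{CPRW14,HRW15}. Liberatore recovers the weights of given sources from
the outcome of merging \cite{Lib14}, and realizes prescribed vectors of
Hamming distances by suitably chosen formulas \cite{Lib21}. The work closest
to ours is \cite{HMW16}, and we know of no later improvement of its results.
Besides the theorem above, it shows that sums of Hamming distances never lead
out of $\lits$. Its positive results for Hamming distance in $\lits$ and
$\horn$ cover special bases: those with equidistant models (for $\GMin$),
those with two models, and, in $\horn$, certain bases with three models.

Several of our tools have precedents. Matching a counting bound by a
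construction is the method of Shannon and Lupanov in circuit complexity
\cite{Sha49,Lup58}, and our count uses Allen's enumeration of 2-SAT functions
\cite{All07,IK09}. Anthony, Boros, Crama and Gruber \cite{ABCG17} proved that
quadratizing a pseudo-Boolean function takes $\Theta(2^{n/2})$ auxiliary
variables in the worst case. Their setting allows arbitrary real coefficients,
but their idea of naming an interpretation by a pair of auxiliary variables
also underlies our Proposition~\ref{prop:new}. Graphs of conflicting partial
assignments are familiar from \cite{FGLSS96}. Cancelling unwanted
contributions by a symmetric profile goes back to McGarvey \cite{McG53}. Our
Horn construction uses the slice functions of Berkowitz \cite{Ber82}, and its
bases act as weighted goals in the sense of \cite{UCEL09}.

\paragraph{Main Contributions.}
All results concern Hamming distance and bases over $n$ atoms. Unless stated
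otherwise, they hold for each of $\Sigma$, $\GMax$ and $\GMin$.
\begin{itemize}
\item With $a\ge0$ new atoms, the worst-case number of $\krom$ bases is
$\Theta(\lceil 2^n/(n+a)^2\rceil)$. With $k=o(2^n/n^2)$ bases, the worst-case
number of new atoms is $(1+o(1))\sqrt{2^{n+1}/k}$
(Theorem~\ref{thm:main}). So new atoms can always be avoided for
$\krom$-distributability, but not for $\krom$-simplifiability.
\item A base with $m$ models is $\krom$-simplifiable with $O(\sqrt{mn}+n)$
new atoms (Proposition~\ref{prop:sparse}), where \cite{HMW16} uses $m$.
\item Without new atoms, every base is $\lits$-distributable for $\GMax$ and
$\GMin$ (Theorem~\ref{thm:lits}), and $\horn$-distributable into $3n-1$ bases
(Theorem~\ref{thm:horn}). This settles the five distributability entries
that are open in \cite[Table~1]{HMW16}.
\end{itemize}

\section{Background}

\paragraph{Fragments of Propositional Logic.}
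We identify an interpretation with the set of atoms it makes true, or with the
corresponding bit vector. A knowledge base (KB) $K$ consists of finitely many
formulas, read conjunctively, and $\Mod(K)$ is its set of models. The
fragments $\Llits$, $\Lkrom$ and $\Lhorn$ contain the conjunctions of,
respectively, literals, clauses with at most two literals, and clauses with at
most one positive literal. The empty conjunction is $\top$. We write $\sd$ for
symmetric difference, and $[\varphi]\in\{0,1\}$ for the truth value of a
statement $\varphi$.

Let $G(N)$ be the number of sets of interpretations over $N$ atoms that are
definable in $\Lkrom$. Allen \cite{All07} proved that
$G(N)=(1+o(1))\,2^{N(N+1)/2}$; another proof is in \cite{IK09}. Hence there is
an absolute constant $C_0\ge1$ with
\begin{equation}\label{eq:allen}
\log_2 G(N)\le (N+C_0)^2/2\qquad\text{for all }N\ge1.
\end{equation}

\paragraph{Merging Operators.}
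A profile is a non-empty tuple $E=(K_1,\dots,K_k)$ of consistent KBs, possibly
with repetitions. It is an $\Lg'$-profile if all its formulas are in the
fragment $\Lg'$. The Hamming distance is $H(\omega,\omega')=|\omega\sd\omega'|$,
and $H(\omega,K)$ is the least distance from $\omega$ to a model of $K$.
Interpretations are compared through their vectors
$(H(\omega,K_1),\dots,H(\omega,K_k))$. The aggregation function $\Sigma$
compares the sums of the entries. The functions $\GMax$ and $\GMin$ sort the
entries in decreasing and increasing order, respectively, and then compare
lexicographically. From now on, $\otimes$ is any of these three. The models of
$\Delta^{H,\otimes}_\mu(E)$ are the models of $\mu$ that are minimal in this
comparison.

\section{Main Concepts and General Results}

We first add the two resources to the notion of distributability from
\cite{HMW16}. Throughout, $V$ is a set of $n\ge1$ atoms and $K$ is a KB over
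$V$, so that $\Mod(K)\subseteq 2^V$.

\begin{definition}
$K$ is \emph{$(\Lg',k,a)$-distributable} w.r.t.\ $\Delta^{H,\otimes}$ if there
are a set $A$ of at most $a$ new atoms, an $\Lg'$-profile $E$ of at most $k$
bases over $V\cup A$, and a formula $\mu\in\Lg'$ over $V\cup A$, such that
$\Mod(\Delta^{H,\otimes}_\mu(E))=\Mod(K)$.
\end{definition}

As in \cite{HMW16}, the new atoms must be false in all models of the result.
The case $k=1$ is simplifiability. An inconsistent $K$ is obtained from any
profile by an inconsistent constraint. In our constructions we therefore assume
that $M=\Mod(K)$ is non-empty. We always use the constraint
$\mu_A=\bigwedge_{q\in A}\neg q$, which is $\top$ if there are no new atoms.

The three aggregation functions depend only on the multiset of distances. We
record this multiset in the polynomial
\[
P_E(\omega)=\sum_{l=1}^k X^{H(\omega,K_l)}.
\]

\begin{definition}
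A profile $E$ over $V\cup A$ \emph{encodes} $M\subseteq 2^V$ if there are a
polynomial $Q$ and an integer $d\ge0$ such that
$P_E(\omega)=Q+[\omega\in M]\,(X^d-X^{d+1})$ for all $\omega\subseteq V$.
\end{definition}

\begin{lemma}\label{lem:encode}
If $E$ encodes $M\neq\emptyset$, then $\Mod(\Delta^{H,\otimes}_{\mu_A}(E))=M$
for each $\otimes\in\{\Sigma,\GMax,\GMin\}$.
\end{lemma}
\begin{proof}
All members of $M$ have the same multiset of distances. For any other model of
$\mu_A$, one entry $d$ of this multiset is replaced by $d+1$. This strictly
increases the sum and both sorted vectors.
\end{proof}

Next we show that bases and new atoms cannot both be few.

\begin{proposition}\label{prop:lower}
If every KB over $V$ is $(\Lkrom,k,a)$-distributable w.r.t.\
$\Delta^{H,\otimes}$, then $k\,(a+2n+2C_0)^2\ge 2^{n+1}$.
\end{proposition}
\begin{proof}
Adding the base $\{\top\}$ to a profile does not change the result of merging.
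Neither does adding a new atom that occurs in no base and is negated in the
constraint. So we may use exactly $k$ bases and a fixed set $A$ of $a$ atoms.
Since the result entails $\mu_A$, we may also replace $\mu$ by
$\mu\wedge\mu_A$, whose models are those of a $\krom$ formula over $V$.
Different subsets of $2^V$ require different pairs of a profile and a
constraint, so $2^{2^n}\le G(n)\,G(n+a)^k$. By~\eqref{eq:allen},
\[
2^{n+1}\le (n+C_0)^2+k(n+a+C_0)^2\le k(a+2n+2C_0)^2.\qedhere
\]
\end{proof}

\section{Hamming Distance and Specific Fragments}

We begin with $\lits$, where a polynomial identity is enough. We then match
Proposition~\ref{prop:lower} in $\krom$, first with new atoms and then without
them. Finally we show that much shorter profiles exist in $\horn$.

\subsection{The 1CNF Fragment}

With $\Sigma$, only bases equivalent to a $\lits$ formula are
$\Llits$-distributable \cite[Theorem~8]{HMW16}. The other two aggregation
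functions impose no restriction.

\begin{theorem}\label{thm:lits}
Every KB over $V$ is $(\Llits,4^n,0)$-distributable w.r.t.\
$\Delta^{H,\GMax}$ and w.r.t.\ $\Delta^{H,\GMin}$.
\end{theorem}
\begin{proof}
For $S,w\subseteq V$, let $K_{S,w}$ consist of the literals over $S$ that are
false in $w$. Then $H(\omega,K_{S,w})$ is the number of atoms of $S$ on which
$\omega$ and $w$ agree. Factoring atom by atom, we get
\begin{align*}
\sum_{S,w}X^{H(\omega,K_{S,w})}&=(3+X)^n,\\
\sum_{S}(-1)^{|S|}X^{H(\omega,K_{S,w})}
 &=\prod_{p\in V}\bigl(1-X^{[p\notin\omega\sd w]}\bigr)=[\omega=w]\,(1-X)^n.
\end{align*}
Fix $\varepsilon\in\{1,-1\}$. For each pair $(S,w)$, put
$1+\varepsilon(-1)^{|S|}[w\notin M]$ copies of $K_{S,w}$ into $E$; this number
is $0$, $1$ or $2$. Then
\[
P_E(\omega)=(3+X)^n+\varepsilon\,[\omega\notin M]\,(1-X)^n.
\]
Setting $X=1$ shows that $E$ has $4^n$ bases. All members of $M$ have the same
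multiset of distances. For $\varepsilon=-1$, the distance $0$ occurs $3^n$ times
for members of $M$ and $3^n-1$ times for non-members, so $\GMin$ selects $M$.
For $\varepsilon=(-1)^n$, the largest distance $n$ occurs once for members and
twice for non-members, so $\GMax$ selects $M$.
\end{proof}

\subsection{The 2CNF Fragment}

\paragraph{With New Atoms.}
A \emph{labelled graph} is a graph in which each vertex carries a conjunction
of literals over $V$. It \emph{$T$-describes} $M\subseteq2^V$ if no independent
set has more than $T$ vertices, and $\omega\in M$ holds exactly when some
independent set of $T$ vertices has all its labels true in $\omega$.

\begin{lemma}\label{lem:graph}
Let $N,T\ge1$, and let $M$ be the disjoint union of sets $M_1,\dots,M_k$, each
$T$-described by a labelled graph with $N$ vertices. Then $M$ is encoded by an
$\Lkrom$-profile with $k$ bases and $N+T-1$ new atoms.
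\end{lemma}
\begin{proof}
To the graph for $M_l$, add $T-1$ vertices labelled $\top$, adjacent to all old
vertices but not to each other. Let $\alpha(\omega)$ be the largest size of an
independent set whose labels are true in $\omega$. In the enlarged graph,
$\alpha(\omega)=T-1+[\omega\in M_l]$.

Identify the vertices with a set $A$ of $N+T-1$ new atoms, the same for all
$l$. Let $K_l$ contain $q\vee q'$ for each edge $qq'$, and $q\vee\ell$ for each
literal $\ell$ in the label of $q$. Its models are the sets
$\omega'\cup(A\setminus S)$, where $\omega'\subseteq V$ and $S$ is an
independent set whose labels are true in $\omega'$. For $\omega\subseteq V$ we
thus have
\[
H(\omega,K_l)=|A|+\min_{\omega'\subseteq V}\bigl(H(\omega,\omega')-\alpha(\omega')\bigr).
\]
The values of $\alpha$ differ by at most one, so the minimum is attained at
$\omega'=\omega$. Hence $H(\omega,K_l)=N-[\omega\in M_l]$. Since the $M_l$ are
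disjoint, $E=(K_1,\dots,K_k)$ satisfies
$P_E(\omega)=kX^N+[\omega\in M](X^{N-1}-X^N)$.
\end{proof}

The construction of \cite{HMW16} corresponds to a clique with one vertex per
model. Larger independent sets allow the models to share vertices.

\begin{proposition}\label{prop:sparse}
Every KB over $V$ with $m\ge1$ models is $(\Lkrom,1,a)$-distributable w.r.t.\
$\Delta^{H,\otimes}$ for some $a\le2\sqrt{2mn}+3n+1$.
\end{proposition}
\begin{proof}
Let $g=\lceil\sqrt{m/(2n)}\,\rceil$. Fill a table $(\omega_{ef})$ with
$\lceil m/g\rceil$ rows and $g$ columns with all the models, repeating some if
necessary. Take a clique with one vertex, labelled $\top$, for each row $e$.
For each column $f$, atom $p\in V$ and bit $b$, add a vertex $(f,p,b)$ whose
label says that $p$ has value $b$. Join two of the added vertices if they have
different columns or the same atom. Join $(f,p,b)$ to row $e$ if $p$ does not
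have value $b$ in $\omega_{ef}$.

An independent set has at most $n+1$ vertices. Those of size $n+1$ consist of a
row $e$ and the $n$ vertices that spell out $\omega_{ef}$ for one column $f$.
So the graph $(n+1)$-describes $M$. Lemmas~\ref{lem:graph}
and~\ref{lem:encode} apply, with
$\lceil m/g\rceil+2ng+n\le2\sqrt{2mn}+3n+1$ new atoms.
\end{proof}

To reach the constant in Proposition~\ref{prop:lower}, we let almost every pair
of new atoms stand for an interpretation.

\begin{proposition}\label{prop:new}
Let $k\ge1$ and suppose that $s=\sqrt{2^{n+1}/k}\ge25$. Then every KB over $V$
is $(\Lkrom,k,a)$-distributable w.r.t.\ $\Delta^{H,\otimes}$ for some
$a\le s+O(s/\log s)$. The implied constant is absolute.
\end{proposition}
\begin{proof}
Let $r$ be the least positive integer with $r2^r\ge s$, and let
$g=\lceil s/2^r\rceil+1$. Then $r\ge4$, $r=\Theta(\log s)$ and $2\le g\le r+1$.
By minimality of $r$, we have $2^r<2s/(r-1)\le 2s/3<2^{n/2}$. So we can write
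interpretations as triples $(u,i,j)$ with $u\in\{0,1\}^{n-2r}$ and
$i,j\in\{0,1\}^r$. Since
\[
k\binom g2\ge\frac{k(g-1)^2}{2}\ge\frac{ks^2}{2^{2r+1}}=2^{n-2r},
\]
the prefixes $u$ can be split into at most $k$ non-empty classes of size at
most $\binom g2$. This splits $M$ into disjoint parts. Fix one class and the
corresponding part $M'$. List the class as $(u_{ef})_{1\le e<f\le g}$, with
repetitions if necessary.

The graph for $M'$ has two kinds of vertices.
\begin{itemize}
\item A \emph{selector} $(e,i)$ for each $1\le e\le g$ and $i\in\{0,1\}^r$,
labelled $\top$.
\item A \emph{checker} $(t,e,f,b,b')$ for each $1\le t\le r$, $1\le e<f\le g$
and $b,b'\in\{0,1\}$. Its label is true in $(u,i,j)$ iff $u=u_{ef}$, $i_t=b$
and $j_t=b'$.
\end{itemize}
Selectors with the same $e$ are adjacent, and so are checkers with the same
$t$. Selectors $(e,i)$ and $(f,j)$ with $e<f$ are adjacent iff
$(u_{ef},i,j)\notin M'$. The checker $(t,e,f,b,b')$ is adjacent to all
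selectors except the $(e,i)$ with $i_t=b$ and the $(f,j)$ with $j_t=b'$. There
are no other edges.

An independent set without checkers has at most $g\le r+1$ vertices. One that
contains a checker has at most $r$ checkers and two selectors. Therefore the
independent sets of size $r+2$ are exactly those that consist of two
non-adjacent selectors $(e,i)$, $(f,j)$ with $e<f$ and the checkers
$(t,e,f,i_t,j_t)$ for $1\le t\le r$. The conjunction of their labels has the
single model $(u_{ef},i,j)$. Hence the graph $(r+2)$-describes $M'$.
Lemmas~\ref{lem:graph} and~\ref{lem:encode} give the claim, with
\[
a=g2^r+4r\binom g2+r+1\le s+2^{r+1}+O(r^3)=s+O(s/\log s).\qedhere
\]
\end{proof}

\paragraph{Without New Atoms.}
For $a=0$, a base must account for about $n^2$ interpretations, and the atoms of
$V$ must themselves serve as selectors. The difficulty is that changing one
clause may then change the distances of many interpretations. We use four bases
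at a time, so that these changes cancel everywhere except at one
interpretation.

Fix $r\ge0$ and let $I=\{0,1\}^r$. We write $\bar\imath$ for the bitwise
complement of $i\in I$. A \emph{module} is a set of at least $3(2^r+r)$ atoms,
named as follows. There are $r$ \emph{address atoms} $v_1,\dots,v_r$. All others
are \emph{work atoms}, namely
\[
p_i,\ h_i,\ c_i\quad(i\in I),\qquad z_{t,b}\quad(1\le t\le r,\ b\in\{0,1\}),
\]
and any number of \emph{spare} atoms. For an interpretation $x$ of a module,
$\ad(x)\in I$ lists the values of the address atoms, and $x^\circ$ is the set of
work atoms in $x$. Consider the following conditions, for all $i$, $t$ and $b$.
\begin{itemize}
\item[(F1)] $p_i$ implies that the address is $i$; $h_i$ implies that it is
$\bar\imath$; and $z_{t,b}$ implies that $v_t$ has value $b$.
\item[(F2)] At most one atom of $\{p_j,h_j\mid j\in I\}$ is true.
\item[(F3)] $\neg c_i\vee\neg p_i$.
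\item[(F4)] $\neg c_i\vee\neg h_i$.
\end{itemize}
Let $F_1$ consist of (F1)--(F3), and $F_0$ of (F1)--(F4). Both are sets of
binary clauses in which work atoms occur only negatively. Every interpretation
without work atoms satisfies both.

Deleting a work atom from a model leaves a model. So a model $y$ closest to $x$
satisfies $y^\circ\subseteq x^\circ$. We call any $y$ with
$y^\circ\subseteq x^\circ$ a \emph{candidate} for $x$, and define its
\emph{gain} as
\[
|x^\circ|-H(x,y)=|y^\circ|-H(\ad(x),\ad(y)).
\]
For $e\in\{0,1\}$, let $\gamma_e(x)$ be the largest gain of a candidate that
satisfies $F_e$. Call $x$ \emph{ready} if $p_{\ad(x)}\in x$. In that case,
keeping only the address and this work atom shows that
$1\le\gamma_0(x)\le\gamma_1(x)$. Put
\[
\lambda_e(x)=[x\text{ is ready and }\gamma_e(x)=1].
\]
Finally, let $\theta_i$ be the interpretation with address $i$ and
\[
\theta_i^\circ=\{p_i,h_i,c_i\}\cup\{z_{t,1-i_t}\mid 1\le t\le r\}.
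\]

\begin{lemma}\label{lem:module}
For every interpretation $x$ of a module,
$\lambda_0(x)-\lambda_1(x)=[x=\theta_{\ad(x)}]$.
\end{lemma}
\begin{proof}
Let $i=\ad(x)$. If $x$ is not ready, both sides are $0$. So let $x$ be ready.
The left side is then $[\gamma_0(x)=1\text{ and }\gamma_1(x)\ge2]$.

Suppose that $x$ contains a spare atom, an atom $z_{t,i_t}$, or an atom $c_j$
with $j\ne i$. That atom and $p_i$, with address $i$, form a model of $F_0$ of
gain $2$, and again both sides are $0$. So assume that $x$ contains no such
atom.

Let $y$ be a candidate satisfying $F_1$. Each $z$-atom of $y$ has the form
$z_{t,1-i_t}$, and forces $\ad(y)$ to differ from $i$ in position $t$. Apart
from these, $y^\circ$ contains at most $c_i$ and one atom from (F2). Hence the
gain of $y$ is at most $2$. It equals $2$ exactly when $y$ contains $c_i$, an
atom from (F2), and $z_{t,1-i_t}$ for every position $t$ where $\ad(y)$ differs
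from $i$.

If $x=\theta_i$, the only available atoms from (F2) are $p_i$ and $h_i$. In
$F_0$ both exclude $c_i$, so $\gamma_0(x)=1$. On the other hand, the work atoms
$\theta_i^\circ\setminus\{p_i\}$, with address $\bar\imath$, form a model of
$F_1$ of gain $2$.

Conversely, let $\gamma_0(x)=1$, and let $y$ be a candidate of gain $2$
satisfying $F_1$. It must violate (F4), so it contains $c_i$ and $h_i$. Its
address is then $\bar\imath$, so it contains all atoms $z_{t,1-i_t}$. As $x$ is
ready, we get $\theta_i^\circ\subseteq x^\circ$. The only other work atoms that
$x$ could contain are $p_j$ and $h_j$ with $j\ne i$. If it contained one, take
that atom, the address it forces, $c_i$, and the atoms $z_{t,1-i_t}$ for the
positions where this address differs from $i$. This would be a candidate of
gain $2$ satisfying $F_0$, a contradiction. Thus $x=\theta_i$.
\end{proof}

Now suppose that $6(2^r+r)\le n$, and split $V$ into two modules. We mark the
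second by primes and write an interpretation as $\omega=x\cup x'$. Let
$\ad(\omega)=(\ad(x),\ad(x'))\in I^2$, let $\omega^\circ$ be the set of all work
atoms in $\omega$, and put $\theta_{(i,j)}=\theta_i\cup\theta'_j$.

For $e,f\in\{0,1\}$ and $B\subseteq I^2$, the base $K^B_{ef}$ consists of $F_e$
on the first module, $F_f$ on the second, and the \emph{cross clauses}
$\neg q\vee\neg q'$. Here $(q,q')$ ranges over all pairs of a work atom of the
first module and one of the second, except the pairs $(p_i,p'_j)$ with
$(i,j)\in B$. This is a consistent $\krom$ base. Writing
$\overline B=I^2\setminus B$, we define
\[
E_B=\bigl(K^B_{00},\,K^B_{11},\,K^{\overline B}_{01},\,K^{\overline B}_{10}\bigr).
\]

\begin{example}
Let $r=0$ and $V=\{p,h,c,p',h',c'\}$, so that $I^2$ has one element. The table
shows how the four distances change from $E_\emptyset$ to $E_{I^2}$, for three
interpretations.
\[
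\begin{array}{lcccc}
 &K_{00}&K_{11}&K_{01}&K_{10}\\
\{p,p'\}&1\to0&1\to0&0\to1&0\to1\\
\{p,h,c,p'\}&3\to2&2\to2&2\to3&2\to2\\
V&5\to4&4\to4&4\to4&4\to4
\end{array}
\]
Some distances change in every row, but the multiset of distances changes only
in the last. The next lemma shows that it changes at no other interpretation.
\hfill$\diamond$
\end{example}

\begin{lemma}\label{lem:four}
For all $B\subseteq I^2$ and all $\omega\subseteq V$, with $\beta=\ad(\omega)$,
\[
P_{E_B}(\omega)=P_{E_\emptyset}(\omega)
 +[\beta\in B]\,[\omega=\theta_\beta]\,(X^{2r+4}-X^{2r+5}).
\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:dist}
H(\omega,K^B_{ef})=|\omega^\circ|-\max\{\gamma_e(x),\gamma_f(x')\}
 -[\beta\in B]\,\lambda_e(x)\lambda_f(x').
\end{equation}
Work atoms still occur only negatively. So we need only consider models whose
two halves are candidates for $x$ and $x'$, and we must maximize the sum of the
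two gains. A half without work atoms has gain at most $0$, and gain $0$ if it
keeps its address. Among models with work atoms in at most one half, the best
total is therefore $\max\{\gamma_e(x),\gamma_f(x')\}$.

Consider a model with work atoms in both halves. By the cross clauses and (F2),
these atoms are exactly $p_i$ and $p'_j$ for some $(i,j)\in B$. By (F1), its
address is $(i,j)$. Each half has gain at most $1$. If one half has gain at
most $0$, the total does not exceed the previous maximum. A model of this kind
with both gains equal to $1$ exists iff $x$ and $x'$ are ready and
$\beta\in B$. In that case $\gamma_e(x),\gamma_f(x')\ge1$. The total $2$ then
exceeds the previous maximum iff both values are $1$, and it does so by one.
This proves~\eqref{eq:dist}.

If $\beta\notin B$, then by~\eqref{eq:dist} the four distances are the same for
$E_B$ and $E_\emptyset$. Let $\beta\in B$. In passing from $E_\emptyset$ to
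$E_B$, the distance with index $ef$ changes iff $\lambda_e(x)\lambda_f(x')=1$.
It then falls from $|\omega^\circ|-1$ to $|\omega^\circ|-2$ if $e=f$, and rises
from $|\omega^\circ|-2$ to $|\omega^\circ|-1$ if $e\ne f$. Hence
\[
P_{E_B}(\omega)-P_{E_\emptyset}(\omega)=
\bigl(\lambda_0(x)-\lambda_1(x)\bigr)\bigl(\lambda_0(x')-\lambda_1(x')\bigr)
\bigl(X^{|\omega^\circ|-2}-X^{|\omega^\circ|-1}\bigr).
\]
By Lemma~\ref{lem:module}, the product of the first two factors is
$[\omega=\theta_\beta]$. Since $|\theta_\beta^\circ|=2r+6$, the claim follows.
\end{proof}

The remaining term $P_{E_\emptyset}(\omega)$ is handled by symmetry.

\begin{lemma}\label{lem:sym}
The polynomial $Q=\sum_{\omega:\,\ad(\omega)=\beta}P_{E_\emptyset}(\omega)$ is
the same for all $\beta\in I^2$.
\end{lemma}
\begin{proof}
Write $\oplus$ for addition modulo $2$, and let $\delta\in I$. Transform the
interpretations of a module by adding $\delta$ to the address and renaming
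$p_i,h_i,c_i,z_{t,b}$ to
$p_{i\oplus\delta},h_{i\oplus\delta},c_{i\oplus\delta},z_{t,b\oplus\delta_t}$.
This bijection preserves Hamming distance, $\Mod(F_0)$ and $\Mod(F_1)$.
Applying such maps to both modules preserves the models of $K^\emptyset_{ef}$
and of $K^{I^2}_{ef}$, and thus leaves $P_{E_\emptyset}$ invariant. For
suitable shifts, it maps the interpretations with any given address onto those
with any other.
\end{proof}

\begin{theorem}\label{thm:nonew}
Let $r\ge0$ and $6(2^r+r)\le n$. Then every $M\subseteq2^V$ is encoded by an
$\Lkrom$-profile over $V$ with $2^{n-2r+2}$ bases. In particular, for $n\ge6$,
every KB over $V$ is $(\Lkrom,k,0)$-distributable w.r.t.\ $\Delta^{H,\otimes}$
for some $k\le1296\cdot2^n/n^2$.
\end{theorem}
\begin{proof}
Let $W$ be the set of the $n-2r$ work atoms. For $w\subseteq W$, put
\[
B(w)=\{\beta\in I^2\mid\theta_\beta\sd w\in M\}.
\]
Let $E^w$ arise from $E_{B(w)}$ by changing the sign of every occurrence of an
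atom of $w$. This is an $\Lkrom$-profile with
$P_{E^w}(\omega)=P_{E_{B(w)}}(\omega\sd w)$. Let $E$ be the concatenation of
all $E^w$. It has $4\cdot2^{n-2r}$ bases.

Fix $\omega$ with address $\beta$. As $w$ ranges over the subsets of $W$, the
interpretation $\omega\sd w$ ranges once over all interpretations with address
$\beta$. It equals $\theta_\beta$ for exactly one $w$, and for this $w$ we have
$\beta\in B(w)$ iff $\omega\in M$. Lemmas~\ref{lem:four} and~\ref{lem:sym} give
\[
P_E(\omega)=Q+[\omega\in M]\,(X^{2r+4}-X^{2r+5}),
\]
so $E$ encodes $M$. For the last claim, take $r$ as large as possible. Then
$n<6(2^{r+1}+r+1)\le18\cdot2^r$, so $2^{n-2r+2}\le1296\cdot2^n/n^2$. Now apply
Lemma~\ref{lem:encode}.
\end{proof}

\paragraph{The Trade-off.}
Consider the statement that every KB over $n$ atoms is
$(\Lkrom,k,a)$-distributable w.r.t.\ $\Delta^{H,\otimes}$. Let
$\kappa^\otimes(n,a)$ be the least $k\ge1$ for which it holds, given $a$. Let
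$\nu^\otimes(n,k)$ be the least $a\ge0$ for which it holds, given $k$. The
preceding bounds combine into our main result.

\begin{theorem}\label{thm:main}
Let $\otimes\in\{\Sigma,\GMax,\GMin\}$.
\begin{enumerate}
\item For all $n\ge1$ and $a\ge0$, with absolute implied constants,
\[
\kappa^\otimes(n,a)=\Theta\left(\left\lceil\frac{2^n}{(n+a)^2}\right\rceil\right).
\]
\item If $n\to\infty$ and $1\le k=o(2^n/n^2)$, then
$\nu^\otimes(n,k)=(1+o(1))\sqrt{2^{n+1}/k}$. In particular, the worst-case
number of new atoms for $\Lkrom$-simplifiability is $(1+o(1))\,2^{(n+1)/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Part 1.} The lower bound follows from Proposition~\ref{prop:lower},
because $k\ge1$ and $a+2n+2C_0=O(n+a)$.

For the upper bound, we first check that $\kappa^\otimes(n,0)$ is finite for
every $n$. For $\GMax$ and $\GMin$ this follows from Theorem~\ref{thm:lits}.
For $\Sigma$, start with the base $\{\top\}$ and add two $\krom$ bases for each
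$w\notin M$. The first says that at most one atom differs from its value in
$w$. The second has the single model $V\setminus w$. Their distances from
$\omega$ add up to
\[
\max\{H(\omega,w)-1,0\}+n-H(\omega,w)=n-1+[\omega=w],
\]
so the total is minimal exactly on $M$.

Choose a constant $C_1\ge1$ such that Proposition~\ref{prop:new} uses at most
$C_1s$ new atoms whenever $s\ge25$. The finitely many $n\le50C_1$ affect only
the implied constant, so let $n>50C_1$. If $a\le n$,
Theorem~\ref{thm:nonew} gives the bound. If $a>n$, put
$k=\lceil C_1^2\,2^{n+1}/a^2\rceil$, which has the required order, and
$s=\sqrt{2^{n+1}/k}$. Then $C_1s\le a$. If $k=1$, then $s=2^{(n+1)/2}\ge25$.
Otherwise $k\le2C_1^2\,2^{n+1}/a^2$, and so $s\ge a/(\sqrt2\,C_1)\ge25$. In both
cases Proposition~\ref{prop:new} applies.

\textit{Part 2.} Let $s=\sqrt{2^{n+1}/k}$, so that $s/n\to\infty$.
Propositions~\ref{prop:lower} and~\ref{prop:new} give
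\[
s-2n-2C_0\le\nu^\otimes(n,k)\le s+O(s/\log s).\qedhere
\]
\end{proof}

\subsection{The Horn Fragment}

Without new atoms, $\krom$ profiles must be exponentially long in the worst
case. In the Horn fragment, linearly many bases suffice, although each may
contain exponentially many clauses.

\begin{theorem}\label{thm:horn}
Every KB over $V$ is $(\Lhorn,3n-1,0)$-distributable w.r.t.\
$\Delta^{H,\otimes}$, for each $\otimes\in\{\Sigma,\GMax,\GMin\}$.
\end{theorem}
\begin{proof}
Fix $p\in V$ and let $V'=V\setminus\{p\}$. For $S\subseteq V'$, write $S^0=S$
and $S^1=S\cup\{p\}$. For $b\in\{0,1\}$ and $0\le j\le n-1$, the family
\[
U_{b,j}=\{S\subseteq V'\mid |S|>j,\text{ or }|S|=j\text{ and }S^b\notin M\}
\]
is closed under supersets within $V'$. Define the consistent Horn bases
\[
K_{0,j}=\Bigl\{\bigwedge S\to p\Bigm|S\in U_{0,j}\Bigr\},\qquad
K_{1,j}=\Bigl\{\bigwedge S\to\neg p\Bigm|S\in U_{1,j}\Bigr\}.
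\]
The interpretation $S^b$ satisfies every $K_{1-b,j}$. By closure under
supersets, it violates $K_{b,j}$ iff $S\in U_{b,j}$. In that case, flipping $p$
yields a model. So $S^b$ has distance $1$ from exactly $|S|+[S^b\notin M]$ of
these $2n$ bases, and distance $0$ from the others.

Add the $n-1$ bases $\{q\}$ with $q\in V'$. Of these, $n-1-|S|$ have distance
$1$ from $S^b$, and the others have distance $0$. In the whole profile, every
$\omega$ has $n-[\omega\in M]$ distances equal to $1$, and all others equal to
$0$. The profile therefore encodes $M$, and Lemma~\ref{lem:encode} applies.
\end{proof}

For $\Sigma$, linearly many new atoms reduce the length to a constant.

\begin{proposition}\label{prop:three}
Every KB over $V$ is $(\Lhorn,3,\lceil(n+1)/2\rceil)$-distributable w.r.t.\
$\Delta^{H,\Sigma}$.
\end{proposition}
\begin{proof}
The function $g(\omega)=|\omega|+[\omega\notin M]$ grows by $0$, $1$ or $2$ when
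an atom is added to $\omega$. Hence $f_1=\lfloor g/2\rfloor$ and
$f_2=\lceil g/2\rceil$ grow by $0$ or $1$. With new atoms
$q_1,\dots,q_{\lceil(n+1)/2\rceil}$, let
\[
K_l=\Bigl\{\bigwedge S\to q_j\Bigm|S\subseteq V,\ 1\le j\le f_l(S)\Bigr\}
\qquad(l=1,2).
\]
As $f_l$ is monotone, an extension of $\omega'\subseteq V$ to the new atoms
satisfies $K_l$ iff it contains $q_1,\dots,q_{f_l(\omega')}$. Since
$|f_l(\omega)-f_l(\omega')|\le H(\omega,\omega')$, we get for
$\omega\subseteq V$
\[
H(\omega,K_l)=\min_{\omega'\subseteq V}\bigl(H(\omega,\omega')+f_l(\omega')\bigr)=f_l(\omega).
\]
The base $K_3=\{\bigwedge V\}$ has distance $n-|\omega|$. The three distances
add up to $n+[\omega\notin M]$, which is minimal exactly on $M$.
\end{proof}

\section{Conclusion}

For Hamming distance with $\Sigma$, $\GMax$ or $\GMin$, we have determined the
worst-case number of $\krom$ bases up to a constant factor, for every number of
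new atoms. For profiles of length $o(2^n/n^2)$, including single bases, we have
determined the worst-case number of new atoms asymptotically.
Table~\ref{tab:summary} lists the results for the original alphabet. Of the nine
combinations of a fragment and an aggregation function, eight can distribute
every knowledge base. The exception, marked $\times$, is the one found in
\cite{HMW16}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & $\lits$ & $\krom$ & $\horn$\\\hline
$\Delta^{H,\Sigma}$ & $\times$ & $\Theta(2^n/n^2)$ & $\le3n-1$\\\hline
$\Delta^{H,\GMax}$ & $\le4^n$ & $\Theta(2^n/n^2)$ & $\le3n-1$\\\hline
$\Delta^{H,\GMin}$ & $\le4^n$ & $\Theta(2^n/n^2)$ & $\le3n-1$\\\hline
\end{tabular}
\caption{Worst-case number of bases for a KB over $n$ atoms, without new atoms.}
\label{tab:summary}
\end{table}

We do not know the optimal profile lengths for $\lits$ and $\horn$, nor whether
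two Horn bases with new atoms always suffice for $\Sigma$. We have also not
characterized the $\horn$-simplifiable bases. Finally, our lower bound concerns
the worst case, and the complexity of finding a shortest profile for a given
base remains open.

\end{document}
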